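\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm d}
\def\E{\mathrm E}
\def\P{\Pr}
\def\1{{\bf 1}}
\def\cov{\operatorname{cov}}
\def\var{\operatorname{var}}
\def\cZ{{\cal Z}}
\def\cM{{\cal M}}
\def\Op{O_{\rm p}}
\def\op{o_{\rm p}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Sharp growth conditions for estimating the distribution\\
of the autoregressive coefficient from dependent\\
random-coefficient AR(1) panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution function $G$ of the autoregressive coefficient in a panel of $N$
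random-coefficient AR(1) series of length $n$ can be estimated by the empirical distribution
function of the lag~1 sample autocorrelations. Leipus, Philippe, Pilipauskait\.e and Surgailis
proved that the corresponding empirical process tends to a Brownian bridge, under a bound on
$N$ which depends on the moments of the innovations. We show that for $G$ of H\"older order
$\varrho\le1$ the condition $N=o(n^\varrho)$ suffices and cannot be weakened. This needs no
moments, and the initial values and the dependence between the innovations of different series
are arbitrary. For $1<\varrho\le2$ and innovations of finite variance, the same condition is sharp
for independent series, whereas a common shock adds a second Gaussian process unless $N=o(n)$.
We find the limit in the common shock model for every relative growth of $N$ and $n$. We then
construct a correction, free of tuning parameters, which restores the Brownian bridge for
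$N=o(n^\varrho)$ under arbitrary cross-sectional dependence of the innovations.
\end{abstract}

\section{Introduction}

The units of a large economic panel usually differ in their persistence and are exposed to
shocks which they share. A simple model with both features is the random-coefficient AR(1) panel
\begin{equation}\label{panel}
X_i(t)\ =\ a_iX_i(t-1)+\zeta_i(t),\qquad i=1,\dots,N,
\end{equation}
observed at $t=1,\dots,n$. The coefficients $a_i\in(-1,1)$ are drawn independently from a
distribution function (d.f.) $G$, and the innovations $\zeta_i(t)$ may be dependent across $i$.
Interest in $G$ goes back to Granger \cite{Gr}, who observed that its behaviour near the unit
root can produce long memory in the aggregate of the series.

Moments of $G$ were estimated from panel data by Robinson \cite{Ro}, and the parameters of a
Beta-type law by Beran et al.\ \cite{BSG}. Leipus et al.\ \cite{LPPS} studied the nonparametric
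estimator
\begin{equation}\label{hatG}
\widehat G_{N,n}(x)\ :=\ \frac1N\sum_{i=1}^N\1(\widehat a_{i,n}\le x),\qquad x\in\R,
\end{equation}
where $\widehat a_{i,n}$ is the lag~1 sample autocorrelation of $X_i$. They take stationary series
with innovations $\zeta_i(t)=b_i\eta(t)+c_i\xi_i(t)$, whose common and idiosyncratic parts have
moments of order $2p>2$. They also assume that $G$ is H\"older of order $\varrho\le1$ and that
$\E(1-|a_1|)^{-1}<\infty$. Their main result \cite[Theorem 3.1]{LPPS} says that
\begin{equation}\label{clt}
N^{1/2}(\widehat G_{N,n}-G)\ \Rightarrow\ W,
\end{equation}
where $W$ is the centred Gaussian process with $\cov(W(x),W(y))=G(x\wedge y)-G(x)G(y)$, provided
\begin{equation}\label{old}
N\ =\ o\big(n^{\frac{2\varrho}{\varrho+p}(\frac p2\wedge(p-1))}\big).
\end{equation}
The exponent in \eqref{old} is always below $\varrho$ and tends to zero as $p\downarrow1$. With four
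moments it is at most $2/3$, however smooth $G$ may be. The deviation inequality behind \eqref{old}
was later used in \cite{LPPS2} to estimate the tail index of $G$.

Weaker growth conditions are known for independent units and smooth $G$. Okui and Yanagi \cite{OY},
who do not assume an autoregressive model, obtain \eqref{clt} if $N^{3+\epsilon}=o(n^4)$. They need
more than eight moments, mixing that is uniform over the units, and three bounded derivatives of the
d.f.s of both the true and the estimated autocorrelation. Jochmans and Weidner \cite{JW} consider
independent noisy draws in a location-scale model. They find a bias of order $n^{-1}$, which leads to
$N=o(n^2)$, and reach $N=o(n^4)$ by bias correction when the density has at least three derivatives.
Galvao et al.\ \cite{GHL} treat quantiles of nonrandom coefficients, again for independent units.
These three results do not cover common shocks. It is known from other problems that such shocks do
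not average out over the units \cite{An,AXW}. A standard remedy is to include proxies for the factors
in the individual regressions \cite{CP}.

This paper replaces \eqref{old} by
\begin{equation}\label{new}
N\ =\ o(n^{\varrho}),\qquad 0<\varrho\le2,
\end{equation}
where $\varrho>1$ refers to a density $g=G'$ of H\"older order $\varrho-1$. For $\varrho\le1$, the
range considered in \cite{LPPS}, we prove \eqref{clt} under \eqref{new} without any moment or
stationarity assumption and with arbitrary dependence between the innovations of different series.
For $\varrho>1$ we prove it for independent stationary series whose innovations have finite variance
(Theorem \ref{thm:main}). Condition \eqref{new} is sharp for every $\varrho$ (Proposition
\ref{prop:sharp}). With a common shock and $\varrho>1$ we obtain the limit of $\widehat G_{N,n}$
without restricting $N/n$, and it follows that \eqref{clt} then holds if and only if $N=o(n)$ (Theorem
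\ref{thm:common}). This barrier can be removed. A modification of \eqref{hatG}, based on two residual
autocorrelations per series and one cross-sectional regression, has the limit $W$ under \eqref{new}
whatever the cross-sectional dependence (Theorem \ref{thm:corr}). Thus, in the model of \cite{LPPS} with
a density that is Lipschitz on $\R$, finite variance and $N=o(n^2)$ are enough. Smoothness of order
$\varrho>2$ is not exploited here.

The proofs regard the estimation error as a random function of the coefficient and bound it uniformly
in that variable. After the innovations are centred and scaled by their own sample mean and variance,
the moments that we need follow from exchangeability alone. This device is classical for the
autocorrelations of a random sample, see Dufour and Roy \cite{DR}. That heavy tails need not slow down
sample autocorrelations is known from Davis and Resnick \cite{DaRe}, for a fixed linear process with
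regularly varying innovations. Our correction starts from the expansion of residual autocorrelations
due to Box and Pierce \cite{BP}, of which we prove a uniform version.

Section 2 deals with a single series. Section 3 contains the limit theorems for \eqref{hatG}, and
Section~4 the corrected estimator. Consequences for the Kolmogorov--Smirnov test are drawn in Section~5.
The Appendix contains three lemmas and the proof of the basic Proposition \ref{prop:1}.

Throughout, $n\ge5$ and $\nu:=n-1$. The letter $C$ denotes constants that depend only on the constants in
the assumptions. We write $\|\cdot\|$ for the supremum norm on $\R$, $\|\cdot\|_2$ for the $L^2$ norm of a
random variable (r.v.), and $\Rightarrow$ for weak convergence in $D[-1,1]$ with the uniform metric.
Limits are taken as $N,n\to\infty$, and $0/0:=0$.

\section{Uniform estimation of the autoregressive coefficient}

Let $X(1),\dots,X(n)$ satisfy $X(t)=aX(t-1)+\zeta(t)$ for $2\le t\le n$, and put $d(x):=1-|x|$. We use
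the following conditions, in which $K,L,\beta$ are nonrandom positive constants.
\smallskip

\noi{\bf Assumption A$_1$}\ \ The vector $(\zeta(2),\dots,\zeta(n))$ is exchangeable and
$\P(\zeta(2)=\dots=\zeta(n))\le K/n$. The initial value $X(1)$ is an arbitrary r.v.
\smallskip

\noi{\bf Assumption A$_2$}\ \ Conditionally on some $\sigma$-field ${\cal B}$, the r.v.s $\zeta(t)$,
$t\in\Z$, are i.i.d.\ with variance $\sigma^2\in(0,\infty)$, and
$\P(|\zeta(1)-\zeta(0)|\ge\sigma/K\mid{\cal B})\ge1/K$ a.s. The series is the stationary solution
$X(t)=\sum_{j\ge0}a^j\zeta(t-j)$.
\smallskip

\noi{\bf Assumption A$_3$}\ \ The coefficient $a\in(-1,1)$ has d.f.\ $G$. It is independent of a
$\sigma$-field $\cZ$ with respect to which all $\zeta(t)$ are measurable, and which contains ${\cal B}$
if A$_2$ is assumed.
\smallskip

\noi{\bf Assumption A$_4(\varrho)$}\ \ Here $0<\varrho\le2$ and $\beta>\varrho/2$. For all $x\in(-1,1)$
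and $|y-x|\le d(x)/2$,
\begin{align*}
&|G(x)-G(y)|\le L\,d(x)^{\beta-\varrho}|x-y|^\varrho &&\text{if }\varrho\le1,\\
&g(x)\le L\,d(x)^{\beta-1},\qquad |g(x)-g(y)|\le L\,d(x)^{\beta-\varrho}|x-y|^{\varrho-1}
&&\text{if }\varrho>1,
\end{align*}
where in the second case $G$ has a density $g$, taken to be zero outside $(-1,1)$.

\begin{rem}\label{rem:ass}{\rm
A$_2$ implies A$_1$ with another $K$. Assumption A$_1$ holds for i.i.d.\ innovations with any
nondegenerate law.

Let ${\cal H}(\varrho,L)$ be the ordinary H\"older class of d.f.s of laws on $(-1,1)$: for all
$x,y\in\R$ we require $|G(x)-G(y)|\le L|x-y|^\varrho$ if $\varrho\le1$, and
$|g(x)-g(y)|\le L|x-y|^{\varrho-1}$ if $\varrho>1$. Its members satisfy A$_4(\varrho)$ with
$\beta=\varrho$, so A$_4(\varrho)$ is weaker than the H\"older condition of \cite{LPPS}.

The Beta-type densities
\begin{equation}\label{beta}
g(x)\ \propto\ x^{2\alpha-1}(1-x^2)^{\beta-1},\qquad 0<x<1,\quad\alpha\ge1,
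\end{equation}
satisfy A$_4(2)$ whenever $\beta>1$, which includes the long memory case. If $\beta\le1$, they satisfy
A$_4(\varrho)$ for all $\varrho<2\beta$. The range $1/2<\beta<1$, in which a common shock produces long
memory in the aggregate \cite{PS}, is excluded in \cite{LPPS}.}
\end{rem}

With $\bar X:=n^{-1}\sum_{t=1}^nX(t)$, the estimator of $a$ is
$$
\widehat a_n\ :=\ \frac{\sum_{t=1}^{n-1}(X(t)-\bar X)(X(t+1)-\bar X)}{\sum_{t=1}^n(X(t)-\bar X)^2}
\ \in\ [-1,1].
$$
Let $\bar\zeta:=\nu^{-1}\sum_{t=2}^n\zeta(t)$ and $s^2:=\nu^{-1}\sum_{t=2}^n(\zeta(t)-\bar\zeta)^2$, and define
\begin{equation}\label{def:r}
e_t:=\frac{\zeta(t)-\bar\zeta}{s},\qquad r_k:=\frac1\nu\sum_{t=2}^{n-k}e_te_{t+k},\qquad
\Lambda(x):=(1-x^2)\sum_{k\ge1}r_kx^{k-1}.
\end{equation}
Thus $r_k$ is the lag $k$ sample autocorrelation of the innovations, and $r_k=0$ for $k\ge\nu$. Let
$\widehat r_k$ be the same statistic computed from the residuals $X(t)-\widehat a_nX(t-1)$, $2\le t\le n$.
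Under A$_1$, Lemma \ref{lem:perm} gives, for all real $w_k$,
\begin{equation}\label{bessel}
|\E r_k|\le\frac1\nu,\qquad \E\Big(\sum_{k\ge1}w_kr_k\Big)^2\le\frac Cn\sum_{k\ge1}w_k^2.
\end{equation}
We cover $(-1,1)$ by the sets
$$
I_m:=\Big\{x:\ \frac1{2m}\le d(x)\le\frac2m\Big\},\qquad m\in\cM:=\{1,2,4,8,\dots\}.
$$
In the next proposition $a$ is a free parameter.

\begin{prop}\label{prop:1}
Let A$_1$ hold. For each $m\in\cM$ there are a $\cZ$-measurable r.v.\ $V_m\ge1$ and an event
$\Omega_m\in\cZ$, $\Omega_m\subset\{mV_m^2\le n\}$, such that
\begin{gather}
\E V_m^2\le C,\qquad \P(\Omega_m^c)\le Cm/n,\label{V}\\
|r_1|+\sup_{x\in I_m}\big(m|\Lambda(x)|+|\Lambda'(x)|\big)\le CV_m(m/n)^{1/2}.\label{Lam}
\end{gather}
On $\Omega_m$, simultaneously for all $a\in I_m$ and all values of $X(1)$,
\begin{equation}\label{first}
|\widehat a_n-a|\ \le\ CV_m(nm)^{-1/2}.
\end{equation}
If A$_2$ holds, then $V_m$ and $\Omega_m$ can be chosen so that, on $\Omega_m$ and for all $a\in I_m$,
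the stationary solution also satisfies
\begin{align}
|\widehat a_n-a-\Lambda(a)|\ &\le\ CV_m^2/n,\label{second}\\
|\widehat r_k-r_k+a^{k-1}(\widehat a_n-a)|\ &\le\ CV_m^2/n,\qquad k=1,2.\label{resid}
\end{align}
\end{prop}

\noi The proof is given in the Appendix.
\medskip

Our error terms will be bounded by the r.v.s
$T_\gamma:=\sum_{m\in\cM}m^{-\beta}\{\1(\Omega_m^c)+(mV_m^2/n)^{\gamma/2}\}$.
From \eqref{V} and $1\wedge(m/n)\le(m/n)^{\gamma/2}$ we get, for fixed $\gamma$,
\begin{equation}\label{T}
\E T_\gamma\ \le\ Cn^{-\gamma/2}\qquad\text{if }0<\gamma\le2\text{ and }\gamma<2\beta.
\end{equation}
Put $\varrho':=\varrho\wedge1$. For an interval $J$ of length $|J|$, the set $I_m\cap J$ can be cut into a
bounded number of intervals of length at most $|J|\wedge(4m)^{-1}$. Hence A$_4(\varrho)$ implies that $G$ is
continuous and
\begin{equation}\label{mass}
\P(a\in I_m\cap J)\ \le\ Cm^{-\beta}(1\wedge m|J|)^{\varrho'}.
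\end{equation}

\begin{cor}\label{cor:1}
Let A$_1$, A$_3$ and A$_4(\varrho)$ hold. There is a $\cZ$-measurable random function $\Delta$ on $(-1,1)$
such that $|\widehat a_n-a|\le\Delta(a)$ and
$$
\E\sup_{x\in\R}\P\big(|a-x|\le\Delta(a)\mid\cZ\big)\ \le\ Cn^{-\varrho'/2}.
$$
\end{cor}

\noi{\sc Proof.} Given $u\in(-1,1)$, take the least $m\in\cM$ with $u\in I_m$. Let $\Delta(u)$ be the
right-hand side of \eqref{first} on $\Omega_m$, and $\Delta(u):=2$ on $\Omega_m^c$. By A$_3$ and \eqref{mass},
the supremum is at most $CT_{\varrho'}$. Now apply \eqref{T}. \hfill$\Box$

\begin{cor}\label{cor:2}
Let A$_2$, A$_3$ and A$_4(\varrho)$ hold with $\varrho>1$, and let $G_n^*(x):=\P(\widehat a_n\le x\mid\cZ)$. Then
$$
\E\|G_n^*-G+g\Lambda\|\le Cn^{-\varrho/2},\qquad \|g\,\E\Lambda\|\le Cn^{-\varrho/2}.
$$
\end{cor}

\noi{\sc Proof.} The functions $\chi_m(x):=(1-|\log_2(m\,d(x))|)_+$, $m\in\cM$, add up to $1$ on $(-1,1)$.
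Each $\chi_m$ vanishes outside $I_m$ and has Lipschitz constant at most $Cm$. Let $f_m:=g\chi_m$ and
$F_m(x):=\int_{-\infty}^xf_m(u)\d u$. Then, for all $x,y\in\R$,
\begin{equation}\label{fm}
\|F_m\|\le Cm^{-\beta},\qquad \|f_m\|\le Cm^{1-\beta},\qquad
|f_m(x)-f_m(y)|\le Cm^{\varrho-\beta}|x-y|^{\varrho-1}.
\end{equation}
The last bound follows from the second if $|x-y|>1/(4m)$, and from A$_4(\varrho)$ otherwise. Write
$\delta(u)$ for the value of $\widehat a_n-a$ at $a=u$. This is a $\cZ$-measurable random function, so
$G_n^*-G+g\Lambda=\sum_mR_m$ with
$$
R_m(x):=\int\1(u+\delta(u)\le x)f_m(u)\,\d u-F_m(x)+f_m(x)\Lambda(x).
$$
By \eqref{Lam} and \eqref{fm}, we always have
\begin{equation}\label{bad}
\|R_m\|\ \le\ Cm^{-\beta}\{1+(mV_m^2/n)^{1/2}\}\ \le\ Cm^{-\beta}\{1+(mV_m^2/n)^{\varrho/2}\}.
\end{equation}

Suppose now that $\Omega_m$ occurs. The set $I_m$ is an interval, or two intervals at distance at least $1$.
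Extend $\Lambda|_{I_m}$ linearly across the gap, and by constants outside, to a continuous function
$\Lambda_m$ on $\R$. By \eqref{Lam} and \eqref{first}, $\Lambda_m$ has Lipschitz constant at most
$CV_m(m/n)^{1/2}$, and both $\|\Lambda_m\|$ and $\sup_{I_m}|\delta|$ are at most $h:=CV_m(nm)^{-1/2}$. If
$u\in I_m$ and $|u-x|\le h$, then \eqref{second} gives $|\delta(u)-\Lambda_m(x)|\le\tau:=CV_m^2/n$. Therefore
$$
\1(u\le x-\Lambda_m(x)-\tau)\ \le\ \1(u+\delta(u)\le x)\ \le\ \1(u\le x-\Lambda_m(x)+\tau).
$$
This also holds for the other $u\in I_m$: the last two indicators equal $1$ if $u<x-h$, and the first two
vanish if $u>x+h$. Integrating against $f_m$, and using $f_m\Lambda=f_m\Lambda_m$ and \eqref{fm}, we get
\begin{align*}
|R_m(x)|\ &\le\ \tau\|f_m\|+|F_m(x-\Lambda_m(x))-F_m(x)+f_m(x)\Lambda_m(x)|\\
&\le\ Cm^{1-\beta}V_m^2/n+Cm^{\varrho-\beta}h^\varrho\ \le\ Cm^{-\beta}(mV_m^2/n)^{\varrho/2},
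\end{align*}
since $mV_m^2\le n$ on $\Omega_m$. Together with \eqref{bad} on $\Omega_m^c$, this gives
$\sum_m\|R_m\|\le CT_\varrho$. The first claim follows from \eqref{T}.

By \eqref{bessel}, $|\E\Lambda(x)|\le2d(x)\{1\wedge(\nu d(x))^{-1}\}\le2d(x)^{1-\varrho/2}\nu^{-\varrho/2}$
for $|x|<1$. As $g(x)\le Ld(x)^{\beta-1}$ and $\beta>\varrho/2$, the second claim follows. \hfill$\Box$

\section{Asymptotics of the empirical distribution function}

We return to the panel \eqref{panel}. An index $i$ marks the quantities of Section 2 computed from the
$i$th series.
\smallskip

\noi{\bf Assumption B$_1$}\ \ Each series satisfies A$_1$, with the same $K$. The coefficients
$a_1,\dots,a_N\in(-1,1)$ are i.i.d.\ with d.f.\ $G$, and are jointly independent of the $\sigma$-field $\cZ$
generated by the innovations of all series.
\smallskip

\noi{\bf Assumption B$_2$}\ \ The same holds with A$_2$ in place of A$_1$, and with the $\sigma$-fields
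${\cal B}_i$ included in $\cZ$.
\smallskip

\noi{\bf Assumption B$_3$}\ \ The series are stationary and $\zeta_i(t)=b_i\eta(t)+c_i\xi_i(t)$. The four
families $\{\eta(t)\}$, $\{\xi_i(t)\}$, $\{(b_i,c_i)\}$, $\{a_i\}$ are mutually independent, and each is
i.i.d.\ with a law that does not depend on $N,n$. The r.v.s $\eta(t)$ and $\xi_i(t)$ have mean $0$ and
variance $1$, $b_i^2+c_i^2>0$ a.s., and $a_i\in(-1,1)$ has d.f.\ $G$.

\begin{rem}{\rm
B$_1$ and B$_2$ say nothing about the joint law of the innovations of different series. They allow any
number of factors, as well as spatial or network dependence.

B$_3$ is the model of \cite{LPPS} with $p=1$ and with no moment conditions on $b_i$, $c_i$ or
$(1-|a_i|)^{-1}$. It implies B$_2$, with ${\cal B}_i$ generated by $(b_i,c_i)$ and $\sigma_i^2=b_i^2+c_i^2$.
Indeed, $|b_i|\vee|c_i|\ge\sigma_i/\sqrt2$, the differences $\eta(1)-\eta(0)$ and $\xi_i(1)-\xi_i(0)$ are
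symmetric and nondegenerate, and $\P(|S+S'|\ge u)\ge\frac12\P(|S|\ge u)$ for independent symmetric $S,S'$.}
\end{rem}

Let $\widehat G_N(x):=N^{-1}\sum_{i=1}^N\1(a_i\le x)$ be the empirical d.f.\ of the unobserved coefficients. Put
$$
\bar r_k:=\frac1N\sum_{i=1}^Nr_{i,k},\qquad \bar\Lambda:=\frac1N\sum_{i=1}^N\Lambda_i,\qquad
\ell_N:=\frac{1+\log N}{N},\qquad \varepsilon_{N,n}:=n^{-\varrho/2}+\ell_N^{2/3}.
$$

\begin{theorem}\label{thm:main}
Let $G$ satisfy A$_4(\varrho)$.
\begin{itemize}
\item[\rm(i)] If $\varrho\le1$ and B$_1$ holds, then
$\E\|\widehat G_{N,n}-\widehat G_N\|\le C(n^{-\varrho/2}+\ell_N)$. If moreover $N=o(n^\varrho)$, then
\eqref{clt} holds.
\item[\rm(ii)] If $1<\varrho\le2$ and B$_2$ holds, then
\begin{equation}\label{expansion}
\E\|\widehat G_{N,n}-\widehat G_N+g\bar\Lambda\|\ \le\ C\varepsilon_{N,n}.
\end{equation}
If moreover the sequences $\zeta_1,\dots,\zeta_N$ are independent and $N=o(n^\varrho)$, then \eqref{clt} holds.
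\end{itemize}
In both cases, for all $N,n$ and whatever the dependence between the sequences $\zeta_i$,
\begin{equation}\label{bias}
\|\E\widehat G_{N,n}-G\|\ \le\ Cn^{-\varrho/2}.
\end{equation}
\end{theorem}

\noi{\sc Proof.} Since $G$ is continuous, Donsker's theorem gives $N^{1/2}(\widehat G_N-G)\Rightarrow W$.
Hence \eqref{clt} follows whenever $\|\widehat G_{N,n}-\widehat G_N\|=\op(N^{-1/2})$.
\smallskip

(i) With $\Delta_i$ from Corollary \ref{cor:1},
\begin{equation}\label{ind}
|\1(\widehat a_{i,n}\le x)-\1(a_i\le x)|\ \le\ \1\big(a_i-\Delta_i(a_i)\le x<a_i+\Delta_i(a_i)\big).
\end{equation}
Taking expectations gives \eqref{bias}. The pairs $(a_i-\Delta_i(a_i),a_i+\Delta_i(a_i))$ are independent
given $\cZ$, so Lemma \ref{lem:overlap} applies to them conditionally. The number $q$ of that lemma is now
random, and $\E q\le Cn^{-\varrho/2}$ by Corollary \ref{cor:1}. The first inequality of the lemma proves (i).
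\smallskip

(ii) The bound \eqref{bias} follows from Corollary \ref{cor:2}. Under B$_2$ the pairs
$(a_i,\widehat a_{i,n})$ are independent given $\cZ$. For them $\E q\le Cn^{-1/2}$, by \eqref{ind} and
Corollary \ref{cor:1}. The second inequality of Lemma \ref{lem:overlap} and Young's inequality give
\begin{equation}\label{fluct}
\E\Big\|\widehat G_{N,n}-\widehat G_N-\frac1N\sum_{i=1}^N(G^*_{i,n}-G)\Big\|\ \le\
C(\ell_N^{1/2}n^{-1/4}+\ell_N)\ \le\ C(\ell_N^{2/3}+n^{-1}).
\end{equation}
With Corollary \ref{cor:2} this proves \eqref{expansion}.

Now let the $\zeta_i$ be independent. By \eqref{bessel}, $f(x):=\sum_k(\bar r_k-\E\bar r_k)x^{k-1}$ has size
$C(Nn)^{-1/2}$ in the sense of Lemma \ref{lem:series}. As $g(x)(1-x^2)\le Cm^{-\beta}$ on $I_m$ and
$\beta>1/2$, that lemma yields
$$
\E\|g(\bar\Lambda-\E\bar\Lambda)\|\ \le\ C(Nn)^{-1/2}\sum_{m\in\cM}m^{1/2-\beta}\ \le\ C(Nn)^{-1/2}.
$$
Also $\|g\,\E\bar\Lambda\|\le Cn^{-\varrho/2}$ by Corollary \ref{cor:2}. Thus
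$\E\|\widehat G_{N,n}-\widehat G_N\|\le C\varepsilon_{N,n}$, which is $o(N^{-1/2})$ if $N=o(n^\varrho)$.
\hfill$\Box$
\medskip

With a common shock, the term $g\bar\Lambda$ in \eqref{expansion} does not average out. Let $Z_1,Z_2,\dots$
be independent standard normal r.v.s, independent of $W$, and set
$$
Z(x):=(1-x^2)\sum_{k\ge1}Z_kx^{k-1},\qquad \kappa:=\E\frac{b_1^2}{b_1^2+c_1^2}.
$$
The process $Z$ has covariance $(1-x^2)(1-y^2)/(1-xy)$ on $(-1,1)$. The number $\kappa$ is the average share
of the common shock in the innovation variance.

\begin{theorem}\label{thm:common}
Let B$_3$ hold, and let $G$ satisfy A$_4(\varrho)$ for some $\varrho>1$. If $N/(N+n)\to\lambda\in[0,1]$, then
\begin{equation}\label{mixed}
\Big(\frac{Nn}{N+n}\Big)^{1/2}(\widehat G_{N,n}-G)\ \Rightarrow\ \sqrt{1-\lambda}\;W+\sqrt\lambda\;\kappa\,gZ,
\end{equation}
where $gZ$, set to zero at $\pm1$, has continuous paths. In particular, if $\kappa>0$, then \eqref{clt} holds
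if and only if $N=o(n)$.
\end{theorem}

\noi{\sc Proof.} We have $(N\wedge n)^{1/2}\varepsilon_{N,n}\to0$, the processes $\widehat G_N$ and
$\bar\Lambda$ are independent, and $Z$ is symmetric. By \eqref{expansion}, relation \eqref{mixed} will follow from
\begin{equation}\label{Zlim}
n^{1/2}g\bar\Lambda\ \Rightarrow\ \kappa\,gZ.
\end{equation}
Fix $k\ge1$ and let
$$
\Gamma_{i,k}:=\frac{1}{\sigma_i^2\sqrt n}\sum_{t=2}^{n-k}\zeta_i(t)\zeta_i(t+k),\qquad
\Gamma_k:=\frac1{\sqrt n}\sum_{t=2}^{n-k}\eta(t)\eta(t+k).
$$
Conditionally on $(b_i,c_i)$, we have $s_i/\sigma_i\to1$ in probability and
$\bar\zeta_i/\sigma_i=\Op(n^{-1/2})$. Hence $n^{1/2}r_{i,k}-\Gamma_{i,k}\to0$ in probability. This difference
is bounded in $L^2$, by \eqref{bessel} and $\E\Gamma_{i,k}^2\le1$, so it tends to zero in $L^1$. Its law does
not depend on $i$. Given $\{\eta(t)\}$, the $\Gamma_{i,k}$ are i.i.d.\ with mean $\kappa\Gamma_k$, so their
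average is within $N^{-1/2}$ of $\kappa\Gamma_k$ in $L^2$. Therefore $n^{1/2}\bar r_k=\kappa\Gamma_k+\op(1)$.

The products $\eta(t)\eta(t+k)$, $t\in\Z$, $k\ge1$, are centred and orthonormal. By the central limit theorem
for finitely dependent stationary sequences with finite variance \cite[Theorem 6.4.2]{BD},
$(n^{1/2}\bar r_k)_{k\le k_0}$ converges in law to $(\kappa Z_k)_{k\le k_0}$ for every $k_0$. The function
$g(x)(1-x^2)$ is continuous on $[-1,1]$ and vanishes at $\pm1$. So \eqref{Zlim} holds when both series are
truncated at $k_0$.

The tails $\sum_{k>k_0}n^{1/2}\bar r_kx^{k-1}$ and $\sum_{k>k_0}Z_kx^{k-1}$ have size $C$, the first by
\eqref{bessel} and Minkowski's inequality. On $I_m$ we bound either tail $f$ both by Lemma \ref{lem:series}
and term by term. This gives
$$
\E\sup_{|x|<1}g(x)(1-x^2)|f(x)|\ \le\ C\sum_{m\in\cM}m^{-\beta}
\min\Big\{m^{1/2},\ m\Big(1-\frac1{2m}\Big)^{k_0}\Big\}.
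$$
The right-hand side does not depend on $N,n$, and it tends to zero as $k_0\to\infty$ because $\beta>1/2$.
This proves \eqref{Zlim} and the continuity of $gZ$.

If $N=o(n)$, then \eqref{mixed} is \eqref{clt}. Otherwise $\lambda>0$ along a subsequence. Along it,
\eqref{clt} would make the limit in \eqref{mixed} equal to $\sqrt{1-\lambda}\,W$. For $\kappa>0$ this has the
wrong variance at every $x$ with $g(x)>0$. \hfill$\Box$
\medskip

Neither \eqref{new} nor \eqref{bias} can be improved, even for Beta laws and Gaussian innovations.

\begin{prop}\label{prop:sharp}
Let B$_3$ hold and $0<\varrho\le2$. Let $G$ have the density $\varrho(\varrho+1)x^{\varrho-1}(1-x)$ on
$(0,1)$, so that $G\in{\cal H}(\varrho,L)$ for some $L$. Then
$\liminf n^{\varrho/2}\|\E\widehat G_{N,n}-G\|>0$, and \eqref{clt} implies $N=o(n^\varrho)$.
\end{prop}

\noi{\sc Proof.} We use Proposition \ref{prop:1} with $m=1$, for which $I_1=[-1/2,1/2]$. Let
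$$
E_i:=\Omega_{i,1}\cap\{V_{i,1}\le n^{1/8},\ r_{i,1}\le-2n^{-1/2}\}\ \in\ \cZ.
$$
Conditionally on $(b_i,c_i)$, the r.v.\ $n^{1/2}r_{i,1}$ is asymptotically standard normal. Hence
$\P(E_i)\to3\pi_0:=\P(Z_1\le-2)$, uniformly in $i$. It follows that $N_0:=\sum_i\1(E_i)$ satisfies
$\P(N_0\ge\pi_0N)\ge\pi_0$ for large $n$.

If $E_i$ occurs and $0<a_i\le n^{-1/2}$, then \eqref{Lam}, \eqref{second} and $\Lambda_i(0)=r_{i,1}$ give
$\widehat a_{i,n}\le-n^{-1/2}+Cn^{-3/4}$, which is negative for large $n$. Thus, given $\cZ$, the count
$N\widehat G_{N,n}(0)$ dominates a binomial r.v.\ with $N_0$ trials and success probability
$G(n^{-1/2})\ge n^{-\varrho/2}$. As $G(0)=0$, the first claim follows.

Suppose that $N\ge\epsilon^2n^\varrho$ along a subsequence, with $\epsilon>0$. On $\{N_0\ge\pi_0N\}$ the
binomial mean is then at least $\pi_0\epsilon N^{1/2}\to\infty$. By Chebyshev's inequality,
$\liminf\P(N^{1/2}\widehat G_{N,n}(0)\ge\pi_0\epsilon/2)\ge\pi_0$ along the subsequence. Since $W(0)=0$,
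relation \eqref{clt} fails. \hfill$\Box$

\section{Correction for common shocks}

The term $g\bar\Lambda$ involves all the averaged autocorrelations $\bar r_k$, none of which is observed.
We first reduce the problem to $\bar r_1$, and then estimate $\bar r_1$. Define
$$
\phi_i:=\widehat a_{i,n}+\widehat r_{i,1},\qquad \psi_i:=\widehat r_{i,2}-\widehat a_{i,n}\widehat r_{i,1}.
$$
If $\Omega_{i,m}$ occurs and $a_i\in I_m$, then \eqref{Lam} and \eqref{first} show that
$(\widehat a_{i,n}-a_i)^2$ and $|r_{i,1}(\widehat a_{i,n}-a_i)|$ are at most $CV_{i,m}^2/n$. Under B$_2$,
relation \eqref{resid} then gives
\begin{equation}\label{phipsi}
|\phi_i-a_i-r_{i,1}|+|\psi_i-\psi_i^0|\ \le\ CV_{i,m}^2/n,\qquad \psi_i^0:=r_{i,2}-a_ir_{i,1}.
\end{equation}
The leading error of $\phi_i$ does not depend on $a_i$, so to first order it only shifts the empirical d.f.\
by $\bar r_1$. Since the coefficients are independent of the innovations, the regression of $\psi_i^0$ on $a_i$
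across the panel has slope close to $-\bar r_1$. Accordingly, with
$\langle u,v\rangle:=N^{-1}\sum_i(u_i-\bar u)(v_i-\bar v)$ and $\widehat a:=(\widehat a_{i,n})_{i\le N}$, we set
\begin{equation}\label{tildeG}
\widehat\theta:=\frac{\langle\widehat a,\psi\rangle}{\langle\widehat a,\widehat a\rangle},\qquad
\widetilde G_{N,n}(x):=\frac1N\sum_{i=1}^N\1(\phi_i+\widehat\theta\le x),\qquad x\in\R.
\end{equation}
This estimator is a d.f.\ on $\R$. It has no tuning parameter, and no factors or loadings are estimated.

\begin{theorem}\label{thm:corr}
Let B$_2$ hold and $G\in{\cal H}(\varrho,L)$ with $1<\varrho\le2$. Then
$$
\|\widetilde G_{N,n}-\widehat G_N\|\ =\ \Op(n^{-\varrho/2})+\op(N^{-1/2}).
$$
In particular, $N^{1/2}(\widetilde G_{N,n}-G)\Rightarrow W$ if $N=o(n^\varrho)$, whatever the dependence
between the sequences~$\zeta_i$.
\end{theorem}

\noi{\sc Proof.} Assumption A$_4(\varrho)$ holds with $\beta=\varrho>1$, so $\E T_{i,2}\le C/n$ by \eqref{T}.
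The r.v.s $\widehat a_{i,n}$, $\psi_i$ and $\psi_i^0$ are bounded. Hence \eqref{first}, \eqref{phipsi} and
\eqref{mass} give
\begin{align}
\E\big[(\widehat a_{i,n}-a_i)^2+|\psi_i-\psi_i^0|\ \big|\ \cZ\big]\ &\le\ CT_{i,2},\label{L1}\\
\sup_{x\in\R}\P\big(\1(\phi_i\le x)\ne\1(a_i+r_{i,1}\le x)\ \big|\ \cZ\big)\ &\le\ CT_{i,2}.\label{swap}
\end{align}

We first show that
\begin{equation}\label{theta}
\widehat\theta+\bar r_1\ =\ \Op\big(n^{-1}+(Nn)^{-1/2}\big).
\end{equation}
Write $a$ for the vector $(a_i)_{i\le N}$. By \eqref{bessel}, $\E(\psi_i^0)^2\le C/n$. So \eqref{L1} and the
Cauchy--Schwarz inequality yield
$$
\langle\widehat a,\psi\rangle-\langle a,\psi^0\rangle\ =\
\langle\widehat a,\psi-\psi^0\rangle+\langle\widehat a-a,\psi^0\rangle\ =\ \Op(n^{-1}).
$$
Next,
$$
\langle a,\psi^0\rangle\ =\ \frac1N\sum_{i=1}^N(a_i-\E a_1)\psi_i^0-(\bar a-\E a_1)\,\frac1N\sum_{i=1}^N\psi_i^0,
$$
and the last term is $\Op((Nn)^{-1/2})$. Given $\cZ$, the summands of the first sum are independent with means
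$-r_{i,1}\var(a_1)$. Their unconditional second moments are at most $C/n$. Therefore
$$
\langle a,\psi^0\rangle\ =\ -\bar r_1\var(a_1)+\Op((Nn)^{-1/2}).
$$
Finally, $\langle\widehat a,\widehat a\rangle=\var(a_1)+\Op(N^{-1/2}+n^{-1/2})$ by \eqref{L1}, where
$\var(a_1)>0$, and $\bar r_1=\Op(n^{-1/2})$. This proves \eqref{theta}, and also that
$\widehat\theta=\Op(n^{-1/2})$.

Let $\check G(x):=N^{-1}\sum_i\1(\phi_i\le x)$. For all $x,r\in\R$ we have
\begin{equation}\label{taylor}
|G(x-r)-G(x)+g(x)r|\ \le\ L|r|^\varrho.
\end{equation}
Combining this with \eqref{swap} and \eqref{bessel}, we get
$\E\|\P(\phi_i\le\cdot\mid\cZ)-G+g\,r_{i,1}\|\le Cn^{-\varrho/2}$. The pairs $(a_i,\phi_i)$ are independent
given $\cZ$. For them the number $q$ of Lemma \ref{lem:overlap} is at most
$CN^{-1}\sum_i(|r_{i,1}|+T_{i,2})$, so $\E q\le Cn^{-1/2}$. Arguing as in \eqref{fluct}, we obtain
\begin{equation}\label{check}
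\E\|\check G-\widehat G_N+g\,\bar r_1\|\ \le\ C\varepsilon_{N,n}.
\end{equation}

The process $N^{1/2}(\widehat G_N-G)$ is asymptotically equicontinuous and $\widehat\theta\to0$ in
probability. Together with \eqref{taylor} at the point $x-\widehat\theta$, this gives, uniformly in $x$,
$$
\widehat G_N(x-\widehat\theta)-\widehat G_N(x)\ =\
-g(x-\widehat\theta)\,\widehat\theta+\Op(n^{-\varrho/2})+\op(N^{-1/2}).
$$
Since $\widetilde G_{N,n}(x)=\check G(x-\widehat\theta)$, it follows from \eqref{check} that
$$
\|\widetilde G_{N,n}-\widehat G_N\|\ \le\ \|g\|\,|\widehat\theta+\bar r_1|+\Op(n^{-\varrho/2})+\op(N^{-1/2}).
$$
The theorem now follows from \eqref{theta} and Donsker's theorem. \hfill$\Box$
\medskip

No estimator is $\sqrt N$-consistent over the H\"older classes when $N$ grows like a larger power of $n$.
The proof is a two-point argument of the kind that is standard in deconvolution, cf.\ \cite{CH}.

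\begin{prop}\label{prop:minimax}
Let the series be stationary, with independent standard normal innovations. Let $0<\varrho\le2$,
$\epsilon>0$ and $N\ge n^{\varrho+\epsilon}$. Then there is $L$ such that, for all estimators $G^\dagger_{N,n}$
and all $R>0$,
$$
\liminf\ \sup_{G\in{\cal H}(\varrho,L)}\P\big(N^{1/2}\|G^\dagger_{N,n}-G\|>R\big)\ \ge\ 1/2.
$$
\end{prop}

\noi{\sc Proof.} Let $h:=N^{-1/(2\varrho+\epsilon)}$. Then $hn^{1/2}$ is bounded by a negative power of $N$,
so we can fix an integer $k$ with $N(hn^{1/2})^k\to0$. Choose $C^\infty$ d.f.s $F^0\ne F^1$ of laws on
$[-1/2,1/2]$ with equal moments of orders below $k$. For example, let their densities differ by a small
multiple of the $k$th derivative of a bump function. The d.f.s
$$
G^j(x):=(1-h^\varrho)F^0(x)+h^\varrho F^j(x/h),\qquad j=0,1,
$$
belong to ${\cal H}(\varrho,L)$ with $L$ independent of $h$, and
$N^{1/2}\|G^0-G^1\|=N^{1/2}h^\varrho\|F^0-F^1\|\to\infty$.

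Let $p_u$ be the density of $(X(1),\dots,X(n))$ for $a=u\in[-1/2,1/2]$. Up to a constant,
$$
\log p_u(x_1,\dots,x_n)=\tfrac12\log(1-u^2)-\tfrac12(1-u^2)x_1^2-\tfrac12\textstyle\sum_{t=2}^n(x_t-ux_{t-1})^2.
$$
Under $p_u$, the derivative $\partial_u^j\log p_u$ is a polynomial of degree at most two in Gaussian r.v.s.
Uniformly in $u$, its $L^2$ norm is $O(n^{1/2})$ for $j=1$ and $O(n)$ for $j\ge2$. Hence each of its $L^q$
norms is $O(n^{j/2})$. The ratio $\partial_u^kp_u/p_u$ is a linear combination of products of such derivatives
with total order $k$. By H\"older's inequality, $\int|\partial_u^kp_u|=O(n^{k/2})$.

Taylor's formula at $u=0$ and the equality of moments now show that the laws of one series under $G^0$ and
$G^1$ are at total variation distance $O((hn^{1/2})^k)$. The distance between the laws of the two panels
therefore tends to zero. For large $N$ the events $\{N^{1/2}\|G^\dagger_{N,n}-G^j\|\le R\}$, $j=0,1$, are
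disjoint, which proves the claim. \hfill$\Box$

\section{Goodness-of-fit testing}

Consider the hypothesis $H_0\colon G=G_0$ and the Kolmogorov--Smirnov statistics
$$
\widehat D:=N^{1/2}\|\widehat G_{N,n}-G_0\|,\qquad \widetilde D:=N^{1/2}\|\widetilde G_{N,n}-G_0\|.
$$
For $0<\omega<1$, let $c(\omega)$ be the level that the supremum of the absolute value of a standard Brownian
bridge exceeds with probability $\omega$.

\begin{cor}
Let $H_0$ be true.
\begin{itemize}
\item[\rm(i)] Under the conditions for \eqref{clt} in Theorem \ref{thm:main}, $\P(\widehat D>c(\omega))\to\omega$.
\item[\rm(ii)] Under the conditions of Theorem \ref{thm:common} with $\kappa>0$ and $N/n\to\infty$,
$\P(\widehat D>c(\omega))\to1$.
\item[\rm(iii)] Under the conditions of Theorem \ref{thm:corr} with $N=o(n^\varrho)$,
$\P(\widetilde D>c(\omega))\to\omega$.
\end{itemize}
\end{cor}

\noi{\sc Proof.} Parts (i) and (iii) follow from the continuous mapping theorem and the continuity of $G_0$.
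In (ii), $(n/N)^{1/2}\widehat D$ converges in law to $\kappa\|gZ\|$, which is a.s.\ positive. \hfill$\Box$

\begin{rem}{\rm
The simulations in \cite[Section 6]{LPPS} use \eqref{beta} with $(\alpha,\beta)=(2,1.4)$ and $N=250$. For a
purely common shock, they show a distorted size at $n=817$ and a much better one at $n=5500$. Theorem
\ref{thm:common} accounts for this. It adds the term $(N/n)\kappa^2g(x)^2(1-x^2)$ to the variance of $W(x)$,
which is at most $0.25$. For $\kappa=1$ and $x=0.8$, this term is about $0.58$ in the first design and $0.09$
in the second.}
\end{rem}

\section{Appendix: auxiliary lemmas and proof of Proposition \ref{prop:1}}

The first lemma rests on classical permutation moments, cf.\ \cite{DR}.

\begin{lemma}\label{lem:perm}
Let $e_1,\dots,e_\nu$, $\nu\ge4$, be exchangeable r.v.s with $\sum_te_t=0$ and $\sum_te_t^2\le\nu$. Then
$|\E e_1e_2|\le1/(\nu-1)$. Moreover, for real $w_t,w_{tu}$ and an absolute constant $C$,
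$$
\E\Big(\sum_tw_te_t\Big)^2\le2\sum_tw_t^2,\qquad
\E\Big(\sum_{t<u}w_{tu}e_te_u\Big)^2\le C\sum_{t<u}w_{tu}^2.
$$
\end{lemma}

\noi{\sc Proof.} We have $\E e_1^2\le1$ and $(\nu-1)\E e_1e_2=-\E e_1^2$, which gives the first two claims.
Further, $\nu(\nu-1)\E e_1^2e_2^2\le\nu^2$, and $\sum_te_t=0$ implies
$$
(\nu-1)(\nu-2)\E e_1^2e_2e_3=\E e_1^2\Big(e_1^2-\sum_{t>1}e_t^2\Big),\qquad
(\nu-3)\E e_1e_2e_3e_4=-3\E e_1^2e_2e_3.
$$
Hence $\E e_1^2e_2^2\le2$, $|\E e_1^2e_2e_3|\le C/\nu$ and $|\E e_1e_2e_3e_4|\le C/\nu^2$. Put
$w_{ut}:=w_{tu}$ and expand the square of the quadratic form. Its expectation is at most
$$
2\sum_{t<u}w_{tu}^2+\frac C\nu\sum_t\Big(\sum_{u\ne t}|w_{tu}|\Big)^2
+\frac C{\nu^2}\Big(\sum_{t<u}|w_{tu}|\Big)^2.
$$
The Cauchy--Schwarz inequality completes the proof. \hfill$\Box$
\medskip

Say that a random power series $f(x)=\sum_{k\ge0}\gamma_kx^k$ has {\it size} $S$ if
$\|\sum_kw_k\gamma_k\|_2\le S(\sum_kw_k^2)^{1/2}$ for all finitely supported real sequences $(w_k)$. Write
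$$
[f]_m\ :=\ \sup_{d(x)\ge1/(2m)}\big(|f(x)|+m^{-1}|f'(x)|\big).
$$

\begin{lemma}\label{lem:series}
If $f$ has size $S$, then a.s.\ it converges on $(-1,1)$, and $\|[f]_m\|_2\le CSm^{1/2}$ for all $m\ge1$.
\end{lemma}

\noi{\sc Proof.} Convergence follows from $\E|\gamma_k|\le S$. The definition of size gives
$\|f^{(j)}(x)\|_2\le CS\,d(x)^{-j-1/2}$ for $j=0,1,2$. For $j=0,1$, the supremum of $|f^{(j)}|$ over
$\{d(x)\ge1/(2m)\}$ is at most $|f^{(j)}(0)|+\int_{d(x)\ge1/(2m)}|f^{(j+1)}(x)|\d x$. By Minkowski's
inequality, its $L^2$ norm is at most $CSm^{j+1/2}$. \hfill$\Box$

\begin{lemma}\label{lem:overlap}
Let $(\alpha_i,\alpha_i')$, $1\le i\le N$, be independent pairs of real r.v.s. Put
$h_i(x):=\1(\alpha_i'\le x)-\1(\alpha_i\le x)$ and $q:=\sup_xN^{-1}\sum_i\E|h_i(x)|$. Then
$$
\E\Big\|\frac1N\sum_{i=1}^N|h_i|\Big\|\le2q+\ell_N,\qquad
\E\Big\|\frac1N\sum_{i=1}^N(h_i-\E h_i)\Big\|\le C\big((q\ell_N)^{1/2}+\ell_N\big).
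$$
\end{lemma}

\noi{\sc Proof.} The function $|h_i|$ is the indicator of $[l_i,\alpha_i\vee\alpha_i')$, where
$l_i:=\alpha_i\wedge\alpha_i'$. So the maximum $S:=\|\sum_i|h_i|\,\|$ is attained at some $l_k$, and
$S\le1+\max_kS_k$ with $S_k:=\sum_{i\ne k}|h_i(l_k)|$. Given $l_k$, the r.v.\ $S_k$ is a sum of independent
indicators with total mean at most $Nq$. Hence $\E\exp(S_k)\le\exp(2Nq)$. Jensen's inequality gives
$\E\max_kS_k\le\log N+2Nq$, which is the first bound.

Let $\epsilon_i$ be independent random signs, independent of the pairs. By symmetrization
\cite[Section 2.3]{VW}, $\E\|\sum_i(h_i-\E h_i)\|\le2\E\|\sum_i\epsilon_ih_i\|$. As $x$ varies, the vector
$(h_i(x))_{i\le N}$ takes at most $2N+1$ values, each of squared length at most $S$. Conditionally on the
pairs, the maximal inequality for sub-Gaussian r.v.s bounds the mean of $\|\sum_i\epsilon_ih_i\|$ by
$(2S\log(4N+2))^{1/2}$. The second bound now follows from the first. \hfill$\Box$
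\medskip

\noi{\sc Proof of Proposition \ref{prop:1}.} {\it Step 1: choice of $V_m$ and $\Omega_m$.} For $k=0,1,2$ define
$$
M_k(x):=\nu\sum_{j>k}r_jx^{j-k-1},\qquad A_k(x):=\sum_{t=2}^{n-k}e_{t+k}x^{t-2},\qquad
B(x):=\sum_{t=2}^ne_tx^{n-t}.
$$
Lemma \ref{lem:perm} applies to $(e_2,\dots,e_n)$. It shows that $M_k$ has size $Cn^{1/2}$, and that $A_k$ and
$B$ have size $C$. By Lemma \ref{lem:series}, the r.v.
$$
U_m\ :=\ 1+(nm)^{-1/2}\sum_{k=0}^2[M_k]_m+m^{-1/2}\Big([B]_m+\sum_{k=0}^2[A_k]_m\Big)
$$
satisfies $\E U_m^2\le C$. Let $\epsilon_0\in(0,1)$ be an absolute constant, to be fixed in Step 3. If only
A$_1$ is assumed, put
$$
V_m:=U_m,\qquad \Omega_m:=\{s>0,\ mV_m^2\le\epsilon_0n\}.
$$

Under A$_2$ we may suppose that $\zeta(t)$ has conditional mean $0$ and conditional variance $1$, because
$e_t$, $\widehat a_n$ and $\widehat r_k$ are invariant under shifts and positive scalings of the innovations.
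We have $\nu s^2\ge\frac12\sum_{1\le j\le\nu/2}(\zeta(2j+1)-\zeta(2j))^2$. Given ${\cal B}$, these squares are
independent, and each is at least $K^{-2}$ with probability at least $1/K$. Applying Chebyshev's inequality to
the number of such squares, we get $\P(s<s_0)\le C/n$ for some $s_0=s_0(K)>0$. The series
$\Xi(x):=\sum_{j\ge0}\zeta(1-j)x^j$ has size $1$, and $X(1)=\Xi(a)$. In this case put
$$
V_m:=U_m+m^{-1/2}[\Xi]_m+n^{1/2}|\bar\zeta|,\qquad \Omega_m:=\{s\ge s_0,\ mV_m^2\le\epsilon_0n\}.
$$
In both cases $\E V_m^2\le C$, and Markov's inequality completes \eqref{V}. The bound \eqref{Lam} follows from
$\Lambda(x)=(1-x^2)M_0(x)/\nu$, $r_1=M_0(0)/\nu$ and $1-x^2\le4/m$ on $I_m$.
\smallskip

{\it Step 2: two identities.} From now on $\Omega_m$ occurs and $a\in I_m$. Write $V:=V_m$ and
$\delta:=\widehat a_n-a$. The estimator $\widehat a_n$ does not change if $X(t)$ is replaced by
$$
Y_t:=\frac1s\Big(X(t)-\frac{\bar\zeta}{1-a}\Big),\qquad\text{which satisfies}\quad
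Y_t=aY_{t-1}+e_t,\quad2\le t\le n.
$$
Put $y:=Y_1$, $z:=Y_n$, $\mu:=n^{-1}\sum_{t=1}^nY_t$ and $D:=\sum_{t=1}^n(Y_t-\mu)^2$. Solving the recursion gives
$$
z=a^{n-1}y+B(a),\qquad P_k:=\sum_{t=2}^{n-k}Y_{t-1}e_{t+k}=M_k(a)+yA_k(a).
$$
Summing the recursion and using $\sum_te_t=0$, we get $n(1-a)\mu=y-az$. Summing its square and using
$\sum_te_t^2=\nu$, we get
\begin{equation}\label{id1}
(1-a^2)D\ =\ \nu+y^2+2aP_0-a^2z^2-n(1-a^2)\mu^2.
\end{equation}
The numerator of $\widehat a_n$ equals $\sum_{t<n}Y_tY_{t+1}+\mu(y+z)-(n+1)\mu^2$, where
$\sum_{t<n}Y_tY_{t+1}=a(D+n\mu^2-z^2)+P_0$. Subtracting $aD$ and using $n(1-a)\mu=y-az$ gives
\begin{equation}\label{id2}
D\delta\ =\ P_0-(z-\mu)(az-\mu).
\end{equation}

{\it Step 3: proof of \eqref{first}.} Let $\epsilon:=m/n$ and $H:=n+y^2$, so that
$\epsilon\le V^2\epsilon\le\epsilon_0<1$. All constants in this step are absolute and do not depend on
$\epsilon_0$. We have $|a|^{n-1}\le\exp(-\nu/(2m))\le C\epsilon$ and $1/(n(1-a))\le2\epsilon$. Therefore
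\begin{equation}\label{zmu}
|z|+|\mu|\le C(\epsilon|y|+Vm^{1/2}),\qquad
n(1-a^2)\mu^2=\frac{(1+a)(y-az)^2}{n(1-a)}\le C\epsilon(y^2+z^2).
\end{equation}
Since $m\le\epsilon H$, it follows that
$$
z^2+\mu^2+n(1-a^2)\mu^2\le CV^2\epsilon H,\qquad
|P_k|\le Vm^{1/2}(n^{1/2}+|y|)\le2V\epsilon^{1/2}H.
$$
By \eqref{id1}, $(1-a^2)D=H(1+\vartheta)$ with $|\vartheta|\le CV\epsilon^{1/2}$. Fix $\epsilon_0$ so small
that this forces $|\vartheta|\le1/2$. Then $D>0$, and \eqref{id2} becomes
\begin{equation}\label{ratio}
\delta\ =\ (1-a^2)\,\frac{M_0(a)+yA_0(a)+O(V^2\epsilon H)}{H(1+\vartheta)}.
\end{equation}
Thus $|\delta|\le Cm^{-1}V\epsilon^{1/2}$ for every value of $y$, which is \eqref{first}.
\smallskip

{\it Step 4: proof of \eqref{second}.} Under A$_2$ we have
$|y|\le(|\Xi(a)|+2m|\bar\zeta|)/s_0\le CVm^{1/2}$, because $m\le n$. Hence $H\le Cn$,
$\nu/H=1+O(V^2\epsilon)$ and $yA_0(a)=O(V^2m)$. So \eqref{ratio} gives
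$$
\delta\ =\ \frac{1-a^2}{\nu}\big(M_0(a)+O(V^2m)\big)\big(1+O(V\epsilon^{1/2})\big)\ =\ \Lambda(a)+O(V^2/n).
$$

{\it Step 5: proof of \eqref{resid}.} The centred residuals, divided by $s$, are
$$
\widehat e_t=e_t-\delta v_t,\qquad v_t:=Y_{t-1}-\mu_-,\qquad
\mu_-:=\frac1\nu\sum_{t=1}^{n-1}Y_t=\frac{n\mu-z}{\nu},\qquad 2\le t\le n.
$$
By \eqref{zmu} and Step 4, $|z|+|\mu_-|\le CVm^{1/2}$ and $\sum_tv_t^2\le D\le Cnm$. Put $R:=V(nm)^{1/2}$.
Then $P_k=O(R)$ and $\nu r_1=O(R)$. Since $|e_t|\le n^{1/2}$, the recursion gives
\begin{align*}
\sum_{t=2}^{n-1}e_tY_t&=\nu+aP_0-e_nz=\nu+O(R),\\
\sum_{t=2}^{n-2}e_tY_{t+1}&=a\sum_{t=2}^{n-1}e_tY_t+\nu r_1-e_{n-1}z=a\nu+O(R).
\end{align*}
A sum of the $e_t$ from which at most two terms are missing is at most $2n^{1/2}$ in absolute value.
Subtracting $\mu_-$ from the $Y_t$ therefore changes these two sums, and the $P_k$, by $O(R)$. Consequently
$$
\sum_{t=2}^{n-k}v_te_{t+k}=O(R)\quad(k=0,1,2),\qquad
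\sum_{t=2}^{n-k}e_tv_{t+k}=a^{k-1}\nu+O(R)\quad(k=1,2).
$$
By \eqref{first}, $|\delta|R+\delta^2\sum_tv_t^2\le CV^2$. Hence the sums
$Q_k:=\sum_{t=2}^{n-k}\widehat e_t\widehat e_{t+k}$ satisfy
$$
Q_0=\nu+O(V^2),\qquad Q_k=\nu(r_k-a^{k-1}\delta)+O(V^2),\quad k=1,2.
$$
Finally, $Q_k=\widehat r_kQ_0$ and $|\widehat r_k|\le1$, so $\nu\widehat r_k=Q_k+O(V^2)$. This proves
\eqref{resid} and the proposition. \hfill$\Box$

\end{document}
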